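# Root-N Estimation of Gaussian and Linear Stationary Processes with an Arbitrary Spectrum using the Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary processes and lattice random fields, scalar or vector valued, which are either Gaussian with an arbitrary spectral measure, or linear with arbitrary square-summable coefficients and four moments. The spectrum is assumed to identify the parameter and to be continuously differentiable in it, in total variation, outside a closed null set of frequencies which may move with the parameter. No regularity in the frequency and no decay of correlations is required. We construct a GMM estimator which has mean squared error $O(1/N)$, is asymptotically normal, and attains Whittle's covariance as the number of moments grows. The main tool is a central limit theorem for bounded functions of the tapered periodogram, valid for every process in these two classes. The results are applied to the fractional Ornstein–Uhlenbeck process, to spectra with dense poles, and to fields with a pole on an unknown sphere.

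**MSC:** Primary 62M09, 62M15; secondary 62F12, 60F05.

**Keywords:** Method of moments, Whittle estimation, long memory, linear process, random field.

## 1 Introduction

This article concerns the estimation of a finite-dimensional parameter in the spectrum of a stationary process, from one trajectory observed at $N$ equally spaced times or lattice sites. We ask whether the rate $\sqrt N$, a normal limit and the classical asymptotic covariance are available in every smoothly parametrized model, whatever its memory.

The classical covariance goes back to Whittle [23]. Hannan [11] and Hosoya and Taniguchi [14] showed that Whittle's estimator attains it for linear processes with a well-behaved spectral density. A pole at the origin was allowed by Fox and Taqqu [8] and Dahlhaus [5] for Gaussian processes, and by Giraitis and Surgailis [10] for linear ones. Hosoya [13] treated vector processes with long memory, and Giraitis, Hidalgo and Robinson [9] a pole of unknown location. The recent likelihood theories of Takabatake, Yu and Zhang [21] and Chong and Mies [4] add an unknown mean and triangular arrays, under power-law bounds on the spectral density. Each of these results restricts how the spectrum depends on the frequency.

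Barboza and Viens [1] proposed to treat stationary Gaussian models in general by the Generalized Method of Moments (GMM) of Hansen [12]. Their moments are quadratic variations of the data after finite filtering, and the filters serve to bring long memory within the scope of the Breuer–Major theorem. This device has a limit. If $P$ is the transfer function of the filter and $f$ is the spectral density, then $N$ times the variance of the moment tends to $2\int|P|^4f^2$. No finite filter helps when $f$ fails to be square integrable near infinitely many frequencies. Moreover, optimal weighting gives efficiency only relative to the chosen moments.

We show that the question above has a positive answer. A special case of our results reads as follows. Let

$$X_s=\sum_r a_{s-r}(\theta)\varepsilon_r ,$$

where the innovations are i.i.d. with four moments, $\theta\mapsto a(\theta)$ is continuously differentiable in $\ell^2$, and the spectrum identifies $\theta$ globally and to first order. Then GMM estimators are asymptotically normal at rate $\sqrt N$, with covariance arbitrarily close to Whittle's. Nothing else is asked of the coefficients. The general results also cover vector fields in any dimension, singularities of unknown location, and Gaussian processes which are not ergodic.

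The reason is that long memory harms quadratic statistics through a small fraction of very large periodogram ordinates. We apply a bounded Lipschitz function to each tapered Fourier coefficient before averaging. The variance of the average is then governed by $\int f$, which is always finite, instead of $\int f^2$. Its expectation is determined by the covariances up to $o(N^{-1/2})$, even for non-Gaussian innovations, so it yields a moment condition.

Several ingredients have a history. Bounded functions of the periodogram were used for robustness against peaks by Chiu [3] and Janas and von Sachs [15]. Limit theorems for nonlinear functionals, under regularity of the spectrum, are in Ludeña [17] and Faÿ, Moulines and Soulier [7]. Tapering of fields is from Dahlhaus and Künsch [6], and fitting the expected periodogram is the idea of the debiased Whittle likelihood [19, 20]. Our interpolation in Appendix B is in the spirit of Lindeberg's method and of the fourth-cumulant corrections of Lytova and Pastur [18].

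Section 2 defines the estimator and establishes its consistency, asymptotic normality and efficiency. Section 3 gives applications. Appendix A contains the proofs of the lemmas and of the Gaussian limit theorem, and Appendix B treats non-Gaussian innovations.

## 2 Joint Estimation of Gaussian and Linear Stationary Processes

Let $X=(X_s)_{s\in\mathbb Z^d}$ be centered, stationary and $\mathbb R^m$-valued. It is observed on $\{1,\dots,n\}^d$, and $N=n^d$. On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $dx$ is the uniform probability and $|x|$ is the distance to $0$. A prime denotes transposition and a star the conjugate transpose.

The spectral measure $\mu$ is given by $EX_sX_0'=\int e^{is\cdot x}\mu(dx)$. We write $f$ for the density of its absolutely continuous part and $\|\cdot\|$ for total variation. Since $f(-x)=\overline{f(x)}$, we mostly work on $\mathbb T_+=[0,\pi)\times[-\pi,\pi)^{d-1}$. We consider two classes.

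- **(G)** $X$ is Gaussian.
- **(L)** $X_s=\sum_ra_{s-r}\varepsilon_r$ with real $m\times q$ matrices satisfying $\sum|a_r|^2<\infty$. The $\varepsilon_r$ are i.i.d., centered, with identity covariance and $E|\varepsilon_0|^4<\infty$. Here $\mu=\phi\phi^*dx$, where $\phi(x)=\sum a_re^{-ir\cdot x}$.

The model is a family of spectral measures $\mu_\theta$ indexed by an open set $O\subset\mathbb R^p$. The true parameter lies in a compact set $\Theta\subset O$. In case (L) the estimator uses neither the phase of $\phi$ nor the law of the innovations.

**Assumption 2.1 (Smoothness in the parameter).** Each autocovariance is continuous in $\theta$. There is a closed set $\Sigma\subset O\times\mathbb T^d$, whose sections $\Sigma_\theta$ have Lebesgue measure zero, with the following property. For every $\theta$ and every compact $U$ disjoint from $\Sigma_\theta$, the map $\vartheta\mapsto\mu_\vartheta|_U$ is continuously differentiable near $\theta$ in total variation.

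It follows that $f_\theta$ has a derivative $\dot f_u$ in each direction $u\in\mathbb R^p$, locally integrable off $\Sigma_\theta$.

**Assumption 2.2 (Identifiability).** For $\theta,\vartheta\in\Theta$, $f_\theta=f_\vartheta$ a.e. only if $\theta=\vartheta$. At each $\theta\in\Theta$, $\dot f_u=0$ a.e. only if $u=0$.

*Remark.* Assumption 2.1 holds with $\Sigma=\emptyset$ if $\mu_\theta=f_\theta dx$ and $\theta\mapsto f_\theta$ is $C^1$ in $L^1$. This is the case when $\theta\mapsto a(\theta)$ is $C^1$ in $\ell^2$.

Whittle's information at $\theta$ and its inverse $V$ are defined by

$$I(u)=\lim_{\eta\downarrow0}\frac12\int\operatorname{tr}\big[((f_\theta+\eta)^{-1}\dot f_u)^2\big]dx,\qquad \beta'V\beta=\sup_u\{2\beta'u-I(u)\}.$$

The limit is monotone and may be infinite. On the subspace $\mathcal F=\{I<\infty\}$ it is a positive definite quadratic form, and $V$ is its inverse there, extended by zero. In particular $I(V\beta)=\beta'V\beta$.

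In case (L), for real symmetric $W$ and Hermitian $B(x)$, put

$$\kappa(W)=\operatorname{Var}(\varepsilon_0'W\varepsilon_0)-2\operatorname{tr}W^2,\qquad \mathcal K[B]=\kappa\Big(\operatorname{Re}\int_{\mathbb T_+}\phi^*B\phi\,dx\Big).$$

In case (G) put $\mathcal K=0$. With $f^+$ the pseudo-inverse, *Whittle's covariance* $V_\infty$ is given by

$$\beta'V_\infty\beta=\beta'V\beta+\mathcal K[f^+\dot f_{V\beta}f^+].\tag{2.1}$$

For $m=q=1$, $f>0$ and finite information, this is the familiar matrix $I^{-1}+\frac{\kappa_4}4I^{-1}bb'I^{-1}$, where $b=\int\nabla_\theta\log f_\theta$ and $\kappa_4$ is the fourth cumulant.

**Definition 2.1.** For $k\ge1$ choose a real taper $h=h_k\in C_c^\infty((0,1)^d)$ with $\|h_k\|_2=1$, in such a way that $\|h_k\|_4\to1$. Let $h_{n,s}$ be $h(s/n)$ normalized so that $\sum_sh_{n,s}^2=1$. The *filter bank* is

$$J(x)=\sum_sh_{n,s}e^{-is\cdot x}X_s,\qquad x\in\mathbb G_n=(2\pi/n)\mathbb Z^d\subset\mathbb T^d.$$

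With $D(x)=\sum_sh_{n,s}e^{-is\cdot x}$, its covariance is $K_n\mu(x)=\int|D(x-\omega)|^2\mu(d\omega)$.

The moments of level $k$ are indexed by triples $\ell=(Q,v,t)$, where:

- $Q$ is one of the half-open cubes of side $\pi2^{-k}$ which tile $\mathbb T_+$, called *cells*;
- $v$ is one of the vectors $e_a$, $e_a+e_b$, $e_a+ie_b$ ($a<b$) of $\mathbb C^m$, so that the matrices $vv^*$ form a basis of the Hermitian matrices;
- $t\in\{1,1/2,\dots,1/k\}$.

Let $\psi_\ell(x,z)=1_Q(x)e^{-t|v^*z|^2}$. The sample, fitted and limiting moments are

$$\hat M_\ell=\frac1N\sum_{x\in\mathbb G_n}\psi_\ell(x,J(x)),\qquad M_{n,\ell}(\mu)=\frac1N\sum_{x\in\mathbb G_n\cap Q}\frac1{1+tv^*K_n\mu(x)v},\qquad M_\ell(\theta)=\int_Q\frac{dx}{1+tv^*f_\theta v}.$$

We put $\hat g_n(\theta)=\hat M-M_n(\mu_\theta)$.

Let $\xi$ be a standard circular Gaussian vector in $\mathbb C^m$. For a real vector $c=(c_\ell)$ define $\psi_c=\sum c_\ell\psi_\ell$ and

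$$c'\Gamma c=\int\operatorname{Var}\psi_c(x,f(x)^{1/2}\xi)\,dx,\qquad B_c(x)=-\sum_\ell c_\ell1_Q(x)\frac{t\,vv^*}{(1+tv^*f(x)v)^2}.$$

A cell, or an index, is *regular at $\theta$* if $\bar Q\cap\Sigma_\theta=\emptyset$. Define the matrix $G(\theta)$ by $c'Gu=\int\operatorname{tr}(B_c\dot f_u)$ for $c$ supported on regular indices, with all other rows zero.

To discard cells near $\Sigma$, let $\chi(\theta)$ be diagonal with entries $\min\{1,(k\operatorname{dist}(\{\theta\}\times\bar Q,\Sigma)-1)_+\}$. It is the identity if $\Sigma=\emptyset$. The weight matrix is

$$A(\theta)=\chi\,(\chi\Gamma\chi+4^{-kd}\mathrm{Id})^{-1}\chi .$$

It has the same kernel as $\chi$ and satisfies $A\Gamma A\le A$. The two-step GMM estimator $\hat\theta_n=\hat\theta_n^{(k)}$ is any measurable choice of

$$\tilde\theta_n\in\operatorname*{argmin}_{\vartheta\in\Theta}|\hat g_n(\vartheta)|,\qquad \hat\theta_n\in\operatorname*{argmin}_{\vartheta\in\Theta}\ \hat g_n(\vartheta)'A(\tilde\theta_n)\hat g_n(\vartheta).$$

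All limit statements below also hold along subsequences of $n$.

### 2.1 Consistency

The first lemma involves no model. Write $\Delta_n=\sqrt N(\hat M-M_n(\mu))$.

**Lemma 2.1.** Fix $k$ and $C_0$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and every $X$ with $E|X_0|^2\le C_0$:

(i) in case (G), $P(|\Delta_n|>z)\le Ce^{-z^2/C}$ for all $z>0$;

(ii) in case (L) with $E|\varepsilon_0|^4\le C_0$, $E|\Delta_n|^2\le C$.

*Proof.* See Appendix A. ∎

From now on Assumptions 2.1 and 2.2 are in force.

**Lemma 2.2.** Fix $k$. The maps $M$, $\Gamma$ and $A$ are continuous, and $M_n(\mu_{\theta_n})\to M(\theta)$ if $\theta_n\to\theta$. If $\ell$ is regular at $\theta$, then $M_\ell$ is $C^1$ near $\theta$ with gradient $G_\ell$, and for $\theta_n,\vartheta_n\to\theta$,

$$M_{n,\ell}(\mu_{\vartheta_n})-M_{n,\ell}(\mu_{\theta_n})=G_\ell(\theta)(\vartheta_n-\theta_n)+o(|\vartheta_n-\theta_n|)+O(1/N).\tag{2.2}$$

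*Proof.* See Appendix A. ∎

**Lemma 2.3.** There is $k_0$ such that, for $k\ge k_0$ and all distinct $\theta,\vartheta\in\Theta$, the matrix $\chi(\theta)G(\theta)$ has rank $p$ and $\chi(\theta)(M(\vartheta)-M(\theta))\neq0$.

*Proof.* See Appendix A. ∎

**Theorem 2.1 (Uniform root-$N$ consistency).** Fix $k\ge k_0$ and $C_0$. There are $C$ and $n_0$ such that

$$E|\hat\theta_n-\theta|^2\le C/N$$

for $n\ge n_0$, every $\theta\in\Theta$, and every field with spectral measure $\mu_\theta$ which is of class (G), or of class (L) with $E|\varepsilon_0|^4\le C_0$. In case (G), also $P(\sqrt N|\hat\theta_n-\theta|>z)\le Ce^{-z^2/C}$.

*Proof.* By Lemma 2.1 it suffices to show that, for large $n$, all $\theta\in\Theta$ and all values of the data,

$$|\hat\theta_n-\theta|\le C(|\hat g_n(\theta)|+1/N).\tag{2.3}$$

Otherwise there are a subsequence, points $\theta_n\to\theta$ and data such that $e_n=|\hat g_n(\theta_n)|+1/N=o(|\hat\theta_n-\theta_n|)$. Since $\Theta$ is bounded, $e_n\to0$.

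The first minimization gives $|M_n(\mu_{\tilde\theta_n})-M_n(\mu_{\theta_n})|\le2e_n$. By Lemmas 2.2 and 2.3, $\tilde\theta_n\to\theta$. The second gives

$$\big|A(\tilde\theta_n)^{1/2}\big(M_n(\mu_{\hat\theta_n})-M_n(\mu_{\theta_n})\big)\big|\le Ce_n,$$

and the same lemmas yield $\hat\theta_n\to\theta$. Once $|\tilde\theta_n-\theta|\le1/k$, the matrix $A(\tilde\theta_n)$ involves only indices regular at $\theta$. Then (2.2) gives $|A(\theta)^{1/2}G(\theta)(\hat\theta_n-\theta_n)|=o(|\hat\theta_n-\theta_n|)$, which contradicts the rank statement of Lemma 2.3. ∎

### 2.2 Asymptotic Normality

We allow the law of the field to depend on $n$. A sequence of fields is called *convergent* in the following situations.

- In case (G): $\sup\|\mu_n\|<\infty$, and $\mu_n\to\mu$ in total variation on the compact subsets of some open set of full Lebesgue measure.
- In case (L): $\phi_n\to\phi$ in $L^2$, and the laws of the innovations converge weakly together with their fourth moments.

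A fixed field is convergent. The quantities $f,\Gamma,B_c,\mathcal K$ refer to the limit. The next theorem takes the place of the Breuer–Major theorem, and it has no summability hypothesis.

**Theorem 2.2.** Fix $k$. For every convergent sequence of fields and every $c$,

$$c'\Delta_n\xrightarrow{d}\mathcal N\big(0,\ c'\Omega c+\|h\|_4^4\,\mathcal K[B_c]\big),$$

where $\Omega$ depends only on $f$, $h$ and $k$, and $\Gamma\le\Omega\le\|h\|_4^4\,\Gamma$.

*Proof.* See Appendix A for case (G) and Appendix B for case (L). ∎

**Theorem 2.3 (Asymptotic normality).** Fix $k\ge k_0$ and let $\theta_n\to\theta\in\operatorname{int}\Theta$. Suppose the data come from a convergent sequence of fields with $\|\mu_n-\mu_{\theta_n}\|=o(N^{-1/2})$. Then

$$\sqrt N(\hat\theta_n-\theta_n)\xrightarrow{d}\mathcal N(0,V_k),$$

where, with $c_k=AG(G'AG)^{-1}\beta$ evaluated at $\theta$,

$$\beta'V_k\beta=c_k'\Omega c_k+\|h_k\|_4^4\,\mathcal K[B_{c_k}].$$

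In case (G), convergence of the fields follows from the other hypotheses.

*Proof.* Since $|M_n(\mu)-M_n(\nu)|\le C\|\mu-\nu\|$ by (A.2), we have $\sqrt N\hat g_n(\theta_n)=\Delta_n+o(1)$. By (2.3) and its proof, $\hat u=\sqrt N(\hat\theta_n-\theta_n)$ is tight and $\tilde\theta_n\to\theta$ in probability. By (2.2), $N$ times the second criterion at $\theta_n+u/\sqrt N$ equals

$$(\Delta_n-Gu)'A(\Delta_n-Gu)+o_P(1),$$

uniformly for bounded $u$. As $G'AG>0$ and $\theta$ is interior, $\hat u=(G'AG)^{-1}G'A\Delta_n+o_P(1)$. Apply Theorem 2.2. ∎

### 2.3 Efficiency

**Lemma 2.4.** In the setting of Theorem 2.3, $V_k\to V_\infty$ as $k\to\infty$.

*Proof.* See Appendix A. ∎

Thus finitely many moments come arbitrarily close to Whittle's covariance. A single estimator attains it.

**Theorem 2.4 (Whittle's covariance is attained).** There is a sequence $k_n\to\infty$, depending only on the model, with the following property. For every $\theta\in\operatorname{int}\Theta$ and $u\in\mathbb R^p$, under the parameter $\theta_n=\theta+u/\sqrt N$,

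$$\sqrt N\big(\hat\theta_n^{(k_n)}-\theta_n\big)\xrightarrow{d}\mathcal N(0,V_\infty).$$

This holds for every Gaussian model, with $V_\infty=V$. It also holds for every linear model with $\theta\mapsto a(\theta)$ continuous in $\ell^2$, simultaneously for all innovation laws with a moment of some order greater than four.

*Proof.* Let $Z_k$ be the set of triples $(\theta,u,P)$ such that $\operatorname{dist}(\theta,\Theta^c)\ge1/k$, $|u|\le k$, and $P$ is an innovation law with $E|\varepsilon_0|^{4+1/k}\le k$. In case (G) omit $P$. This set is compact, and weak convergence in it implies convergence of fourth moments.

Theorem 2.3 applies along every convergent sequence in $Z_k$, so its conclusion is uniform on $Z_k$ in the bounded Lipschitz metric. Choose increasing $n_k$ such that the distance to $\mathcal N(0,V_k)$ is at most $1/k$ on $Z_k$ for $n\ge n_k$, and put $k_n=\max\{k:n_k\le n\}$. Each admissible triple belongs to $Z_k$ for all large $k$, so Lemma 2.4 concludes. ∎

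In regular Gaussian models $V$ is the Hájek–Le Cam bound [4, 21]. In our generality we prove a matching bound among estimators which tolerate negligible errors in the spectrum. Call $\check\theta_n$ *stable at $\theta$* if $\sqrt N(\check\theta_n-\theta)-u$ has one and the same limit law for all $u$ and all Gaussian sequences with $\|\mu_n-\mu_{\theta+u/\sqrt N}\|=o(N^{-1/2})$.

**Proposition 2.1.** Suppose that the $\mu_\vartheta$ are absolutely continuous, that $f_\theta$ is invertible a.e., and that $\|f_{\theta+u}-f_\theta-\dot f_u\|_1=o(|u|)$ for $u\in\mathcal F$. Then the limit law of every estimator stable at $\theta$ is a convolution $\mathcal N(0,V)*\mathcal L$.

*Proof.* See Appendix A. ∎

The last hypothesis is automatic if $\Sigma=\emptyset$. By Theorem 2.3, each $\hat\theta_n^{(k)}$ with $k\ge k_0$ is stable at interior points. Under these hypotheses, $V$ is therefore exactly the infimum of the asymptotic covariances of stable estimators.

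### 2.4 Practical Considerations

The vector $\hat M$ does not depend on the model and requires one fast Fourier transform. The function $K_n\mu_\theta$ is the Fourier transform of the autocovariance at lag $s$ multiplied by $\sum_rh_{n,r}h_{n,r+s}$. Given the autocovariances and $k$, each evaluation of the criterion thus costs $O(N\log N)$.

By (A.1), adding a constant or a fixed sinusoid to the data changes $\hat M$ by $O(N^{-3/4})$. An unknown mean and finitely many hidden periodicities therefore leave Theorem 2.3 unchanged.

The values $k_0$ and $k_n$ come from compactness arguments, and we give no numerical rule for choosing them. In directions of infinite information we prove only that the error is $o_P(N^{-1/2})$.

## 3 Parameter Estimation of the fractional Ornstein–Uhlenbeck process and other models

### 3.1 The fractional Ornstein–Uhlenbeck process

The stationary solution of $dX_t=-\lambda X_tdt+\sigma dB_t^H$, sampled with step $\alpha$, has spectral density (see [1])

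$$f_\theta(x)=a\sum_{j\in\mathbb Z}\frac{|x+2\pi j|^{1-2H}}{b+(x+2\pi j)^2},\qquad a=\sigma^2\alpha^{2H}\Gamma(2H+1)\sin\pi H,\quad b=\lambda^2\alpha^2 .$$

**Proposition 3.1.** For every $\alpha>0$ and every compact set of parameters $\theta=(H,\lambda,\sigma)\in(0,1)\times(0,\infty)^2$, Assumptions 2.1 and 2.2 hold with $\Sigma=\emptyset$, and the information is finite.

*Proof.* Dominated convergence shows that $f_\theta$ is $C^1$ in $L^1$. The terms with $j\ne0$ sum to a positive function which is smooth and even near $0$. Hence $|\nabla_\theta\log f_\theta|\le C(1+|\log|x||)$, and the information is finite.

If $H\ne1/2$, the first two terms of the expansion at $0$ which are not even integer powers are

$$\frac ab|x|^{1-2H}-\frac a{b^2}|x|^{3-2H}.$$

They determine $(H,a,b)$, hence $\theta$. If $H=1/2$ there are no such terms, and the covariances $\frac{\sigma^2}{2\lambda}e^{-\lambda\alpha|s|}$ determine $(\lambda,\sigma)$.

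If $\dot f_u=0$, the term $|x|^{1-2H}\log|x|$ shows that the $H$-component of $u$ is zero. The other components then vanish by differentiating $(a/b,a/b^2)$, or the first two covariances when $H=1/2$. ∎

All results of Section 2 therefore apply, without the small step and the upper bound on $\lambda$ required in [1]. For this particular model, efficiency of maximum likelihood is already known [21].

### 3.2 Irregular spectra

*Dense poles.* Let $(x_j)$ be dense in $\mathbb T$ and

$$f_\theta(x)=\theta_1+\sum_{j\ge1}2^{-j}\big(|x-x_j|^{-\theta_2}+|x+x_j|^{-\theta_2}\big),\qquad \theta_1>0,\quad \tfrac12<\theta_2<1.$$

This density is square integrable on no interval, so the Breuer–Major condition fails after every nonzero finite filter. Yet the family is $C^1$ in $L^1$. It is identifiable because $f_\theta\in L^r$ exactly when $r<1/\theta_2$, and $\partial f/\partial\theta_2$ is not constant. Our theorems apply to Gaussian and to linear processes with this spectrum.

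*A pole on an unknown sphere.* In any dimension, let

$$f_\theta(x)=\sigma^2\big||x|-r\big|^{-\delta},\qquad \sigma>0,\quad 0<\delta<1,\quad 0<r<\pi .$$

Both assumptions hold with $\Sigma=\{|x|=r\}$. The three scores are $2/\sigma$, $-\log\big||x|-r\big|$ and $\delta/(|x|-r)$, and only the last is not square integrable. By Theorem 2.4, the radius is estimated with error $o_P(N^{-1/2})$, and $(\sigma,\delta)$ with the Whittle covariance of the model in which $r$ is known.

## Appendix A: Proofs

Sums over $x,y$ run over $\mathbb G_n$. Poisson summation gives, for every $j$ and large $n$,

$$|D(\omega)|\le C_j\sqrt N(1+n|\omega|)^{-j}.\tag{A.1}$$

From this and Parseval's identity, for $R\ge0$,

$$\int|D|\le\frac C{\sqrt N},\qquad\sum_{x:\,n|x-\omega|\ge R}|D(x-\omega)|\le\frac{C\sqrt N}{1+R},\qquad\sum_x|D(x-\omega)|^2=N.\tag{A.2}$$

Also $EJ(x)J(y)^*=\int D(x-\omega)\overline{D(y-\omega)}\mu(d\omega)$. Since $\overline{J(y)}=J(-y)$,

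$$|EJ(x)J(y)'|\le C_j\|\mu\|N(1+n|x+y|)^{-j}.\tag{A.3}$$

Let $[x]$ be the grid point with $x\in[x]+[0,2\pi/n)^d$. We identify functions on the grid with step functions, so that grid averages become integrals. For $j\in\mathbb Z^d$ put

$$K_n^j\nu(x)=\int D([x]-\omega)\overline{D([x]+2\pi j/n-\omega)}\,\nu(d\omega),\qquad\rho_j=\int h(s)^2e^{2\pi ij\cdot s}ds .$$

**Lemma A.1.** We have $\|K_n^j\nu\|_1\le\|\nu\|$. If $\nu=g\,dx$, then $K_n^j\nu\to\rho_jg$ in $L^1$. If $\nu$ is singular, then $K_n^j\nu\to0$ in measure. For a convergent sequence of fields, $K_n^j\mu_n\to\rho_jf$ in measure.

*Proof.* The norm bound follows from (A.2). For continuous $g$ the convergence is uniform by (A.1), and it extends to $L^1$ by density. By (A.1), $K_n^j\nu=O(\|\nu\|/N)$ at any fixed positive distance from the support of $\nu$. A singular measure is, up to a small norm, carried by a compact null set, which proves the third claim.

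For the last claim, take a compact set of nearly full measure and a compact neighborhood $U$ of it on which $\mu_n\to\mu$. Apply the norm bound to $(\mu_n-\mu)|_U$ and the support bound to the remainder. ∎

### Proof of Lemma 2.1

Let $\Lambda(x)=\sqrt N\int|D(x-\omega)|\operatorname{tr}\mu(d\omega)$. For a fixed $c$ and $\mathcal E\subset\mathbb G_n$ put

$$F_{\mathcal E}=N^{-1/2}\sum_{x\in\mathcal E}\psi_c(x,J(x)),\qquad\Lambda_{\mathcal E}=\frac1N\sum_{x\in\mathcal E}\Lambda(x).$$

By (A.2), $\Lambda_{\mathcal E}\le C$.

In case (L) we may assume that $a$ has finite support, depending on $n$. Indeed, changing $a$ by $1/N$ in $\ell^2$ changes $\Delta_n$ by $O(N^{-1/2})$ in $L^2$. In both cases the sample is then a linear function of finitely many independent standardized inputs. Write $\nabla$ for the gradient in the inputs, and $\partial_r$ for the derivative in the $r$-th one.

*Fluctuations.* For deterministic $z_x\in\mathbb C^m$, the Cauchy–Schwarz inequality and (A.2) give

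$$E\Big|\sum_xz_x^*J(x)\Big|^2\le\int\Big(\sum_x|z_x||D(x-\omega)|\Big)^2\operatorname{tr}\mu(d\omega)\le C\sum_x|z_x|^2\Lambda(x).\tag{A.4}$$

At any point, the differential of $F_{\mathcal E}$ is the real part of such a linear form, with $|z_x|\le CN^{-1/2}1_{\mathcal E}(x)$. The variance of a linear form in the inputs is its squared norm. Hence $|\nabla F_{\mathcal E}|^2\le C\Lambda_{\mathcal E}$. In case (G), Gaussian concentration now gives the tail bound for $\Delta_n-E\Delta_n$.

In case (L), $J(x)=\sum_rL_r(x)\varepsilon_r$ with $L_r(x)=\int D(x-\omega)\phi(\omega)e^{-ir\cdot\omega}d\omega$. By Cauchy–Schwarz and Parseval,

$$|L_r(x)|^2\le C\Lambda(x)/N,\qquad\sum_r|L_r(x)|^2\le C\Lambda(x).\tag{A.5}$$

Consequently

$$\max_r\|\partial_r^2F_{\mathcal E}\|_\infty\le C\Lambda_{\mathcal E}/\sqrt N,\qquad\sum_r\|\partial_r^2F_{\mathcal E}\|_\infty\le C\Lambda_{\mathcal E}\sqrt N.\tag{A.6}$$

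Let a superscript $r$ mean evaluation with the $r$-th input set to $0$. For a smooth function $Y$,

$$|Y-Y^r|\le|(\partial_rY)^r||\varepsilon_r|+\|\partial_r^2Y\|_\infty|\varepsilon_r|^2,\qquad|(\partial_rY)^r|\le|\partial_rY|+\|\partial_r^2Y\|_\infty|\varepsilon_r|,$$

and $(\partial_rY)^r$ is independent of $\varepsilon_r$. The Efron–Stein inequality $\operatorname{Var}Y\le\sum_rE(Y-Y^r)^2$ thus yields

$$\operatorname{Var}Y\le CE|\nabla Y|^2+C\sum_r\|\partial_r^2Y\|_\infty^2.\tag{A.7}$$

In particular $\operatorname{Var}F_{\mathcal E}\le C\Lambda_{\mathcal E}$.

*Bias in case (G).* With $a=v^*K_n\mu(x)v$ and $b=E(v^*J(x))^2$, we have $|b|\le a$ and

$$Ee^{-t|v^*J(x)|^2}=\big((1+ta)^2-t^2|b|^2\big)^{-1/2}.$$

This differs from $(1+ta)^{-1}$ by at most $\min(1,|b|^2)$. By (A.3), $|b|\le C/N$ except at $O(N^{1/4})$ grid points. Hence $E\Delta_n=O(N^{-1/4})$.

*Bias in case (L).* Write $e^{-t|v^*z|^2}=E_\zeta\cos\operatorname{Re}(\zeta v^*z)$, with $\zeta$ complex Gaussian. For fixed $\zeta$, write $\operatorname{Re}(\zeta v^*J(x))=\sum b_r'\varepsilon_r$, and let $\varrho=\max|b_r|$ and $\sigma^2=\sum|b_r|^2$. If $\varrho$ is below a constant depending on $C_0$, expanding the logarithms of the characteristic functions gives

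$$Ee^{i\sum b_r'\varepsilon_r}=\exp(-\sigma^2/2+iR_1+R_2),$$

with real $R_1=O(\varrho\sigma^2)$ and $R_2=O(\varrho^2\sigma^2)$. The real part differs from $e^{-\sigma^2/2}$ by at most $C\varrho^2(\sigma^2+\sigma^4)e^{-\sigma^2/4}\le C\varrho^2$. For larger $\varrho$ the bound $C\varrho^2$ is trivial.

Let $\gamma=(\gamma_r)$ denote standard Gaussian innovations. Integrating in $\zeta$ and using (A.5), we obtain

$$|EF_{\mathcal E}(\varepsilon)-EF_{\mathcal E}(\gamma)|\le C/\sqrt N.\tag{A.8}$$

Together with the Gaussian bias, this proves (ii). ∎

### Proof of Lemma 2.2

By Assumption 2.1, $f_\theta$ is continuous in measure. The first assertions follow by bounded convergence and Lemma A.1. The differentiability of $M_\ell$ and the continuity of its gradient follow by dominated convergence from

$$\frac1{1+t\tilde a}-\frac1{1+ta}=-t\,w\,(\tilde a-a),\qquad w=\frac1{(1+ta)(1+t\tilde a)}.$$

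For (2.2), use this identity with $a=v^*K_n\mu_{\theta_n}v$ and $\tilde a=v^*K_n\mu_{\vartheta_n}v$. Then $0\le w\le1$ and $w\to(1+tv^*f_\theta v)^{-2}$ in measure. Take a compact neighborhood $U$ of $\bar Q$ disjoint from $\Sigma_\theta$, and put $\nu_\vartheta=v^*\mu_\vartheta v|_U$. Frequencies outside $U$ contribute $O(1/N)$. On $U$, replacing $\nu_{\vartheta_n}-\nu_{\theta_n}$ by its linearization at $\theta$ costs $o(|\vartheta_n-\theta_n|)$.

It remains to find the limit of $\int1_Q([x])\,wK_n\dot\nu$ for a partial derivative $\dot\nu$ at $\theta$. By Lemma A.1, the absolutely continuous part of $\dot\nu$ gives the required limit. We show that its singular part $\dot\nu^s$ contributes nothing.

If $\nu_\theta(B)=0$, the nonnegative function $\vartheta\mapsto\nu_\vartheta(B)$ is minimal at $\theta$, so $\dot\nu(B)=0$. Thus $\dot\nu^s\ll\nu_\theta^s$. Up to a measure of arbitrarily small norm, $|\dot\nu^s|$ is therefore bounded by a multiple of $\nu_\theta^s$. Since $wK_n\nu_{\theta_n}\le1/t$,

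$$wK_n\nu_\theta^s\le\min(K_n\nu_\theta^s,1/t)+K_n|\nu_\theta-\nu_{\theta_n}|.$$

Both terms tend to $0$ in $L^1$ by Lemma A.1. ∎

### Proof of Lemma 2.3

Suppose the claim fails for a sequence $k\to\infty$, at points $\theta_k\to\theta$. Then either $\chi(\theta_k)G(\theta_k)u_k=0$ for unit vectors $u_k$, or $\chi(\theta_k)(M(\vartheta_k)-M(\theta_k))=0$ with $\theta_k\ne\vartheta_k\to\vartheta$.

Let $Q$ be a cell of any level which is regular at $\theta$. For large $k$ it is a union of cells of level $k$ on which $\chi(\theta_k)=1$. By additivity, the relation in question holds for each index $(Q,v,1)$.

If we are in the second case with $\vartheta\ne\theta$, continuity gives $M_{(Q,v,1)}(\vartheta)=M_{(Q,v,1)}(\theta)$ for all such $Q$ and $v$. Dyadic differentiation gives $f_\vartheta=f_\theta$ a.e.

In the remaining cases, let $u$ be a limit point of $u_k$ or of $(\vartheta_k-\theta_k)/|\vartheta_k-\theta_k|$. Lemma 2.2 gives $G_{(Q,v,1)}(\theta)u=0$ for all such $Q$ and $v$, so $\dot f_u=0$ a.e. Both conclusions contradict Assumption 2.2. ∎

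### Proof of Theorem 2.2 in case (G)

Let $Y_x=\psi_c(x,J(x))$ and $\delta(x,y)=\min(|x-y|,|x+y|)$. We already know that $E\Delta_n\to0$.

*Variance.* The Gaussian interpolation formula for covariances gives

$$|\operatorname{Cov}(Y_x,Y_y)|\le C|EJ(x)J(y)^*|+C|EJ(x)J(-y)^*|.$$

If $n\delta(x,y)\ge R$, then for each $\omega$ and each sign, one of $n|x-\omega|$ and $n|\pm y-\omega|$ is at least $R/2$. By (A.2),

$$\frac1N\sum_{n\delta(x,y)\ge R}|\operatorname{Cov}(Y_x,Y_y)|\le\frac C{1+R}.$$

For fixed $R$, only $O(N/n)$ pairs in $\mathbb T_+$ satisfy $n|x+y|<R$. The other pairs left have $y=x+2\pi j/n$ with $2\pi|j|<R$.

By Lemma A.1 and (A.3), the covariance of $(J([x]),J([x]+2\pi j/n))$ converges in measure to that of $(f^{1/2}\xi_0,f^{1/2}\xi_j)$. Here $\xi_0,\xi_j$ are jointly circular and standard, with $E\xi_0\xi_j^*=\rho_j\mathrm{Id}$. Letting $n\to\infty$ and then $R\to\infty$, we find that $\operatorname{Var}(c'\Delta_n)$ tends to

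$$c'\Omega c=\sum_j\int\operatorname{Cov}\big(\psi_c(x,f^{1/2}\xi_0),\psi_c(x,f^{1/2}\xi_j)\big)dx.$$

The function $\psi_c$ is unchanged when $z$ is multiplied by a phase, so we may replace $\rho_j$ by $|\rho_j|$. It is also even. By Mehler's formula, the $j$-th term lies between $0$ and $|\rho_j|^2c'\Gamma c$, and the term $j=0$ equals $c'\Gamma c$. Since $\sum|\rho_j|^2=\|h\|_4^4$, the bounds on $\Omega$ follow.

*Normality.* We use the cumulant method of [16]. In the spectral representation of $J(x)$, keep only the frequencies $\omega$ with $\delta(x,\omega)\le n^{-7/8}$. By (A.1), this changes $\Delta_n$ by $o(1)$ in $L^2$.

Disjoint symmetric sets of frequencies carry independent parts of $X$. The modified variables $Y_x$ are therefore bounded and have a dependency graph of degree $O(N^{1/8})$. A joint cumulant vanishes unless its indices are connected in that graph. Hence the $j$-th cumulant of the normalized sum is $O(N^{1-j/2+(j-1)/8})$, which tends to $0$ for $j\ge3$. ∎

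### Proof of Lemma 2.4

Let $I_k=G'AG$ at level $k$. We first show that

$$u_k\to u\quad\Longrightarrow\quad\liminf u_k'I_ku_k\ge I(u).\tag{A.9}$$

By the definition of $A$, for every $c$ with $\chi c=c$,

$$u_k'I_ku_k\ge2c'Gu_k-c'\Gamma c-4^{-kd}|c|^2.$$

Fix $t$ with $1/t\in\mathbb N$. Let $B=\sum_vb_v(x)vv^*$ be Hermitian, constant on the cells of some level, and zero on those which are not regular. For large $k$ take $c_{(Q,v,t)}=-b_v(Q)/t$, with all other entries zero. Then $\chi c=c$ and $|c|^2=O(2^{kd})$. So the lower limit in (A.9) is at least

$$\int_{\mathbb T_+}\Big[2\sum_v\frac{b_v\,v^*\dot f_uv}{(1+tv^*fv)^2}-\operatorname{Var}\sum_vb_v\frac{1-e^{-t|v^*f^{1/2}\xi|^2}}t\Big]dx.$$

By dominated convergence, this bound extends to bounded measurable $B$ supported in a finite union of regular cells.

Let $U$ be a subset of such a union on which $f$ and $\dot f_u$ are bounded, and take $B=1_U(f+\eta)^{-1}\dot f_u(f+\eta)^{-1}$. As $t\to0$ the bound tends to

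$$\int\big[2\operatorname{tr}(B\dot f_u)-\operatorname{tr}(BfBf)\big]\ge\int_U\operatorname{tr}\big[((f+\eta)^{-1}\dot f_u)^2\big].$$

Letting $U\uparrow\mathbb T_+$ and $\eta\downarrow0$ proves (A.9).

By (A.9), the eigenvalues of $I_k$ stay away from $0$, so $u_k=I_k^{-1}\beta$ is bounded. Applying (A.9) to $\beta'I_k^{-1}\beta=2\beta'u_k-u_k'I_ku_k$ along convergent subsequences gives $\limsup\beta'I_k^{-1}\beta\le\beta'V\beta$. Since $A\Gamma A\le A$ and $\|h_k\|_4\to1$,

$$\limsup c_k'\Omega c_k\le\beta'V\beta.\tag{A.10}$$

Now let $u=V\beta$. As $I(u)<\infty$, we have $\dot f_u=f^{1/2}Sf^{1/2}$ with $S=(f^+)^{1/2}\dot f_u(f^+)^{1/2}$. In $L^2(\mathbb T_+)$, $\|S\|_2^2=I(u)=\beta'V\beta$. Put $S_k=f^{1/2}B_{c_k}f^{1/2}$. Then

$$\langle S_k,S\rangle=c_k'Gu=\beta'u=\|S\|_2^2 .$$

For Hermitian $Z$, differentiate the expectation of $\psi_{c_k}$ under the covariance $f^{1/2}(\mathrm{Id}+\epsilon Z)f^{1/2}$ at $\epsilon=0$. This gives $\operatorname{Cov}(\psi_{c_k}(x,f^{1/2}\xi),\xi^*Z\xi)=\operatorname{tr}(S_kZ)$. Taking $Z=S_k(x)$ and using $\operatorname{Var}(\xi^*Z\xi)=\operatorname{tr}Z^2$, we get $\|S_k\|_2^2\le c_k'\Gamma c_k$. Therefore

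$$\|S_k-S\|_2^2=\|S_k\|_2^2-\|S\|_2^2\le c_k'\Omega c_k-\beta'V\beta .$$

With (A.10), this proves that $c_k'\Omega c_k\to\beta'V\beta$ and $S_k\to S$. Finally $\phi=f^{1/2}P$, where $P=(f^+)^{1/2}\phi$ is a contraction. Hence $\phi^*B_{c_k}\phi\to\phi^*f^+\dot f_uf^+\phi$ in $L^2$, and the second term converges to the one in (2.1). ∎

### Proof of Proposition 2.1

Let $T_n(g)$ be the block Toeplitz matrix with symbol $g$, and $T=T_n(f)$. For $g=f^{1/2}Sf^{1/2}$ with $S$ bounded and Hermitian, put $Z_n=T^{-1/2}T_n(g)T^{-1/2}$. Its operator norm is at most $\|S\|_\infty$. We claim that

$$N^{-1}\operatorname{tr}Z_n^2\to\int\operatorname{tr}S^2.\tag{A.11}$$

We use a standard Toeplitz calculus (compare [24]). Write $Y_n\sim b$ if $Y_n-T_n(b)$ has trace norm $o(N)$. This relation is preserved by products, provided one factor has bounded operator norm and a bounded symbol, and the other has an integrable symbol. Indeed, the trace norm of $T_n(b)$ is at most $CN\|b\|_1$, so the integrable symbol may be replaced by a trigonometric polynomial. The defect of multiplicativity then has bounded norm and rank $O(N/n)$.

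Let $b=(f+\eta)^{-1}$. From $T_n(b)(T+\eta)\sim\mathrm{Id}$ we get $(T+\eta)^{-1}\sim b$. Then $(T+\eta)^{-1}T_n(g)(T+\eta)^{-1}\sim bgb$, and both sides are bounded. Multiply by $T_n(g)$ and put $P=(T(T+\eta)^{-1})^{1/2}$. We obtain

$$\frac1N\operatorname{tr}\big[(PZ_nP)^2\big]\to\int\operatorname{tr}\big[(bg)^2\big],\qquad\frac1N\operatorname{tr}\big[(\mathrm{Id}-P)^2\big]\le\frac\eta N\operatorname{tr}(T+\eta)^{-1}\to\int\eta\operatorname{tr}b .$$

As $\eta\to0$ the last integral tends to $0$, because $f$ is invertible a.e. This proves (A.11).

Let $U_R$ be the symmetric set where $|f^{-1/2}\dot f_uf^{-1/2}|\le R|u|$ for all $u\in\mathcal F$. If $R_n\to\infty$ slowly enough, the functions

$$f_{n,u}=f+N^{-1/2}\dot f_u1_{U_{R_n}},\qquad u\in\mathcal F,$$

are spectral densities for large $n$, and $\|f_{n,u}-f_{\theta+u/\sqrt N}\|_1=o(N^{-1/2})$. Their sample covariances are $T^{1/2}(\mathrm{Id}+Y_{n,u})T^{1/2}$, with $Y_{n,u}$ linear in $u$. By (A.11), for slow enough $R_n$, $\|Y_{n,u}\|_{op}\to0$ and $\operatorname{tr}Y_{n,u}^2\to2I(u)$.

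Diagonalizing, the log-likelihood ratio under $f$ is

$$\tfrac12(\gamma'Y_{n,u}\gamma-\operatorname{tr}Y_{n,u})-\tfrac12I(u)+o_P(1),$$

where $\gamma$ is standard Gaussian. The first term tends in law to $\mathcal N(0,I(u))$, so these experiments are locally asymptotically normal. By the convolution theorem [22, Theorem 3.11.2], an estimator of $u$ whose limiting error law does not depend on $u\in\mathcal F$ has that law of the form $\mathcal N(0,V)*\mathcal L$. A stable estimator has this property. ∎

## Appendix B: Behavior of $\Delta_n$ for non-Gaussian innovations

We prove Theorem 2.2 in case (L). We keep the notation and the finite-support reduction of the proof of Lemma 2.1. Put

$$H_r=E\,\partial_r^2F_{\mathcal E}(\gamma),\qquad\kappa_n=\sum_r\kappa(H_r/2),$$

where $\kappa$ is computed from the $n$-th innovation law. We show that, for $\mathcal E=\mathbb G_n$,

$$Ee^{iF_{\mathcal E}(\varepsilon)}=e^{-\kappa_n/2}\,Ee^{iF_{\mathcal E}(\gamma)}+o(1),\tag{B.1}$$

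and that $\kappa_n\to\|h\|_4^4\mathcal K[B_c]$. The variable $c'\Delta_n$ differs from $F_{\mathbb G_n}$ by a constant which is the same for both inputs. Since $c$ is arbitrary, the theorem then follows from case (G).

**Step 1: removing the peaks.** Let $\mathcal E=\{\Lambda\le R\}$. The functions $|\phi_n|^2$ are uniformly integrable. Splitting them into a bounded part and a part with small integral shows that $\sup_n\Lambda_{\mathcal E^c}\to0$ as $R\to\infty$.

By (A.7) and (A.8), $F_{\mathcal E^c}-EF_{\mathcal E^c}(\gamma)$ has second moment at most $C\Lambda_{\mathcal E^c}+C/N$ for both inputs. By (A.6), $\kappa_n$ is bounded, and it changes by $O(\Lambda_{\mathcal E^c})$ when $\mathbb G_n$ is replaced by $\mathcal E$. So it suffices to prove (B.1) for this $\mathcal E$.

In Steps 2 and 3, constants may depend on $R$. Write $F=F_{\mathcal E}$ and $w_r=\sum_{x\in\mathcal E}|L_r(x)|^2$. By (A.5), for $x\in\mathcal E$ and $j=2,3,4$,

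$$|L_r(x)|\le\frac C{\sqrt N},\qquad w_r\le C,\qquad\sum_rw_r\le CN,\qquad|\partial_r^jF|\le\frac{Cw_r}{N^{(j-1)/2}}.\tag{B.2}$$

We evaluate $F$ at i.i.d. inputs $\eta_r$ with the mixture law $\tau P_\varepsilon+(1-\tau)P_\gamma$. All estimates are uniform in $\tau\in[0,1]$. The variables $|\eta_r|^4$ are uniformly integrable over $n$ and $\tau$.

**Step 2: moments of the derivatives.** Let $Y=\sum_{x\in\mathcal E}\alpha_x\Psi_x(J(x))$, where the real functions $\Psi_x$ have uniformly bounded derivatives up to order three. We claim that

$$\operatorname{Var}Y\le C|\alpha|^2,\qquad|EY-EY(\gamma)|\le C|\alpha|,\qquad E(Y-EY)^4\le o(N)|\alpha|^4.\tag{B.3}$$

Take $|\alpha|=1$. By (A.4) and (B.2),

$$|\nabla Y|\le C,\qquad|\partial_rY|\le C\sqrt{w_r},\qquad|\partial_r^2Y|\le C\sqrt{w_r/N}.$$

The first bound in (B.3) follows from (A.7). The second follows from Lindeberg's replacement bound, by which each $E\Psi_x(J(x))$ changes by at most $C\sum_r|L_r(x)|^3\le CN^{-1/2}$.

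For the third, let $Y^{(r)}$ be $Y$ with $\eta_r$ replaced by an independent copy $\tilde\eta_r$, and let $e_r=|\eta_r-\tilde\eta_r|$. The moment inequality [2, Theorem 2] implies

$$\|Y-EY\|_4^2\le C\Big\|\sum_r(Y-Y^{(r)})^2\Big\|_2 .$$

Use Taylor's formula when $e_r\le K$, and the Lipschitz bound otherwise. This gives

$$\sum_r(Y-Y^{(r)})^2\le CK^2+\frac{CK^2}N\sum_rw_re_r^2+C\sum_rw_re_r^21_{e_r>K}.$$

With $\epsilon(K)=\sup Ee_r^41_{e_r>K}$, the $L^2$ norm of the right side is at most

$$C\big(K^2+N\epsilon(K)/K^2+\sqrt{N\epsilon(K)}\big).$$

Taking $K=\delta N^{1/4}$ with $\delta$ arbitrarily small shows that the norm of the left side is $o(\sqrt N)$. This proves (B.3).

Since $\psi_c$ is even, its odd derivatives have mean zero for Gaussian inputs. Let $\mathsf m=E\varepsilon_0^{\otimes3}$, and let $b=(b_r)$ be deterministic. Applying (B.3) to the derivatives of $F$ gives

$$E|\partial_rF|^2\le\frac{Cw_r}N,\qquad\sum_rE|\partial_rF|^4\to0,\qquad E|\partial_r^2F-H_r|^2\le\frac{Cw_r}{N^2},\tag{B.4}$$

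$$E\Big(\sum_rb_r'\partial_rF\Big)^2\le\frac{C|b|^2}N,\qquad E\Big(\sum_r\partial_r^3F[\mathsf m]\Big)^2\le\frac CN.\tag{B.5}$$

In (B.4) we took $\sqrt N\alpha_x=|L_r(x)|$ or $|L_r(x)|^2$. In (B.5) we took $\sqrt N\alpha_x=|\sum_rL_r(x)b_r|$ or $\sum_r|L_r(x)|^3$, and used the dual form of (A.4), namely $\sum_{x\in\mathcal E}|\sum_rL_r(x)b_r|^2\le C|b|^2$.

**Step 3: interpolation.** Let $\Phi(\tau)=Ee^{iF}$. Let $d_r(e)$ be the increment of $F$ when its $r$-th input moves from $0$ to $e$. Write $\langle\cdot\rangle$ for integration in $e$ against $P_\varepsilon-P_\gamma$. Then

$$\frac{d\Phi}{d\tau}=\sum_rE\big[e^{iF^r}\langle e^{id_r}\rangle\big].$$

Below, $e$ is independent of the inputs and has either of the two laws. We have

$$|d_r(e)|\le|(\partial_rF)^r||e|+Cw_r|e|^2/\sqrt N,\qquad|(\partial_rF)^r|\le|\partial_rF|+Cw_r|\eta_r|/\sqrt N .$$

By (B.4), $\sum_rE|\partial_rF|^3\to0$. Together with the uniform integrability of $|e|^4$, this gives

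$$Ed_r^2\le Cw_r/N,\qquad\sum_rE\min(d_r^2,|d_r|^3)\to0 .$$

We may therefore replace $\langle e^{id_r}\rangle$ by $i\langle d_r\rangle-\frac12\langle d_r^2\rangle$.

The two laws have the same first two moments, so

$$\langle d_r\rangle=\tfrac16(\partial_r^3F)^r[\mathsf m]+O(w_rN^{-3/2}).$$

Next write $d_r(e)=e'(\partial_rF)^r+\frac12e'H_re+\mathcal R_r$, where

$$|\mathcal R_r|\le|e|^2\Big(|(\partial_r^2F)^r-H_r|+\frac{Cw_r}{\sqrt N}\min\big(1,|e|/\sqrt N\big)\Big).$$

By (B.2) and (B.4), $\sum_rE\mathcal R_r^2\to0$. Up to a total error $o(1)$, we may thus replace $\langle d_r^2\rangle$ by

$$b_r'(\partial_rF)^r+\kappa(H_r/2),\qquad b_r=E[\varepsilon_0\,\varepsilon_0'H_r\varepsilon_0].$$

Here $|b_r|\le Cw_r/\sqrt N$, so $|b|\le C$. We have shown that

$$\frac{d\Phi}{d\tau}=\sum_rE\Big[e^{iF^r}\Big(\tfrac i6(\partial_r^3F)^r[\mathsf m]-\tfrac12b_r'(\partial_rF)^r-\tfrac12\kappa(H_r/2)\Big)\Big]+o(1).$$

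Removing the superscripts changes the $r$-th summand by $O(w_rN^{-3/2})$. For the first and third terms this follows from (B.2) and $\|F-F^r\|_2\le C\sqrt{w_r/N}$. For the middle term, first use

$$\partial_rF=(\partial_rF)^r+(\partial_r^2F)^r\eta_r+O(w_r|\eta_r|^2/N).$$

The term linear in $\eta_r$ has mean zero given the other inputs. Then replace $e^{iF^r}$ by $e^{iF}$, using Cauchy–Schwarz and (B.4).

After this change, (B.5) shows that the sums of the first two terms tend to $0$. Hence $d\Phi/d\tau=-\frac12\kappa_n\Phi+o(1)$, uniformly in $\tau$. Integration gives (B.1).

**Step 4: the limit of $\kappa_n$.** Take $\mathcal E=\mathbb G_n$ again. We have

$$\sum_r\int\big|L_r([x])-h_{n,r}e^{-ir\cdot[x]}\phi(x)\big|^2dx\to0.\tag{B.6}$$

For a fixed finitely supported $a$, this follows from $L_r(x)=e^{-ir\cdot x}\sum_jh_{n,r+j}a_je^{-ij\cdot x}$ and the smoothness of $h$. Both terms in (B.6) depend linearly and isometrically on $a$, so the general case follows by approximation.

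By Lemma A.1 and (A.3), the quadratic forms $z\mapsto\frac12E\nabla_z^2\psi_c([x],J([x]))[z,z]$, computed with Gaussian inputs, converge boundedly and in measure. Their limit is $z^*B_c(x)z$, as one sees by expanding

$$Ee^{-t|v^*(f^{1/2}\xi+z)|^2}=\frac1{1+tv^*fv}\exp\Big(-\frac{t|v^*z|^2}{1+tv^*fv}\Big).$$

Put $W=\operatorname{Re}\int\phi^*B_c\phi$. Combining this convergence with (B.6) gives

$$\sum_r\big|H_r/2-\sqrt Nh_{n,r}^2W\big|=o(\sqrt N).$$

Each matrix appearing here is $O(N^{-1/2})$, and $\kappa$ is a quadratic form whose coefficients converge. Therefore

$$\kappa_n=N\sum_rh_{n,r}^4\,\kappa(W)+o(1)\longrightarrow\|h\|_4^4\,\mathcal K[B_c].$$

This completes the proof of Theorem 2.2. ∎
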